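# One Round of Discrete Bridge Matching from a Product Prior Attains a Dimension-Free Fraction of the Optimal Edit Savings

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Diffusion Schrödinger Bridge Matching (DDSBM) aims to turn one graph distribution into another with few edits. It converges in the limit, but it is run for only a few rounds, and the known discrete convergence rates deteriorate exponentially with the dimension. We prove that the first round already does a fixed share of the work. Call the reduction in edit cost relative to independent pairing the *savings*. Suppose that the projections are exact, the initial coupling is independent, and the source is the product prior of the reference process. Then every iterate from the first on achieves a constant fraction of the savings of optimal transport. The fraction depends on the noise level and the smallest prior mass, but not on the dimension or the target. The result extends to sub-Gaussian sources that contain independent noise, with a fraction depending on these two properties. For unlabeled graphs, the benchmark includes exact graph matching, which the iteration never performs. For the prior $G(n,p)$ with $p\le1/2$ and signal level at least $1/2$, the worst-case fraction after one round is $\Theta(\sqrt{p\log(1/p)})$. This includes the noiseless limit, discrete flow matching, where the fraction at $p=1/2$ is at least $1/8$.

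## 1 Introduction

A graph transformation model should reach its target distribution while changing its input as little as possible. Kim et al. (2025) formulated this task as a Schrödinger Bridge (SB) problem for continuous-time Markov chains. Their method, DDSBM, applies Iterative Markovian Fitting (IMF) to a reference process that resamples nodes and edges independently. The associated transport cost is a weighted graph edit distance.

Two questions separate their convergence theorem from their experiments. First, the experiments use between two and ten rounds, on state spaces of exponential size. What can so few rounds guarantee? Second, evaluating the edit distance requires NP-hard graph matching. Their implementation uses a matching heuristic, yet their ablation reaches comparable results without it after enough rounds. How much of the matching does the Markov projection do by itself?

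We answer both questions for generation from a product prior, and for a class of noisy data sources, with no assumption on the target. The mechanism is uncertainty about the target. While the current state leaves the target undecided, the Markov projection can reassign endpoints and save edits. If this uncertainty disappears quickly, then no coupling can save many edits.

All results concern exact projections started from the independent coupling. Our contributions are as follows:

- For noisy, sub-Gaussian sources, including product priors, every iterate from the first on attains a dimension-free fraction of the optimal savings (Theorem 5.1). For unlabeled graphs, the optimum ranges over all pairings and all vertex matchings.
- For the prior $G(n,p)$ with $p\le 1/2$ and signal level in $[1/2,1]$, the first round attains a fraction of order $\sqrt{p\log(1/p)}$ (Theorem 5.2(a)).
- This order is optimal, even among distributions of unlabeled graphs (Theorem 5.2(b)).

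## 2 Related Works

**Iterative Markovian Fitting.** IMF is due to Peluchetti (2023) and Shi et al. (2023). Kim et al. (2025) and Ksenofontov and Korotin (2025) treat finite state spaces. In discrete time and for fully supported marginals, Sokolov and Korotin (2025) obtain the contraction factor $1-m^3/4$. Their $m$ is at most the smallest atom of the source, so it is exponentially small in the dimension. Gentiloni Silveri et al. (2025) obtain Euclidean rates for long horizons and strongly or weakly log-concave marginals. These works bound the distance to the SB at every round. We instead compare the first round with unregularized optimal transport, for an arbitrary target.

**Flow Matching and Optimal Transport.** Rectified flow does not increase convex transport costs (Liu et al., 2023), but the diffusion flow map need not be optimal (Lavenant and Santambrogio, 2022). For discrete flow matching (Campbell et al., 2024; Gat et al., 2024), Haxholli et al. (2026) identify the expected number of jumps with the Hamming cost of the training coupling. They improve that coupling by minibatch transport, and Piening and Wald (2026) improve graph couplings by explicit alignment. We bound the improvement that the projection makes without either device.

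**Chaining and Estimation.** J. Liu (2025) characterizes the largest correlation of a Gaussian process with an index of prescribed law. Zadik (2026) connects Gaussian width to an integral of Bayesian estimation errors. Liu and Zadik (2026) extend this approach to Bernoulli processes, and Pathak and Zhivotovskiy (2026) to other additive noise.

Our upper bounds on the optimal savings adapt ideas from this literature. They use information-theoretic chaining (Asadi et al., 2018) along posterior means, as in arXiv:2612.31552. The new steps are the lower bounds on what the Markov projection saves (Lemmas A.1 and A.3) and the sharp dependence on sparsity.

## 3 Theoretical Background

### 3.1 Stochastic process over discrete space

Let $\mathcal X=\prod_{i=1}^d\mathcal X_i$ be a product of finite alphabets. For graphs, the coordinates are the nodes and the node pairs. Coordinate $i$ has a prior $m_i$ whose masses are all at least $p>0$.

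The reference process resamples each coordinate from its prior at rate $\lambda>0$ during $[0,1]$:
$$P_t(x,y)=\prod_i\Big(e^{-\lambda t}\mathbf 1\{x_i=y_i\}+(1-e^{-\lambda t})m_i(y_i)\Big).$$
We call $\bar\alpha=e^{-\lambda}$ the *signal level*. The schedules of Kim et al. reduce to this one by a time change, which leaves endpoint couplings unchanged. Their main experiments use $\bar\alpha\approx0.95$.

### 3.2 Schrödinger Bridge Problem

The negative log-likelihood $c=-\log P_1$ is a weighted count of edits:
$$c(x,y)=c(y,y)+\sum_i w_i(y_i)\mathbf 1\{x_i\ne y_i\},\qquad w_i(b)=\log\Big(1+\frac{\bar\alpha}{(1-\bar\alpha)m_i(b)}\Big).\tag{1}$$
Every weight is at most $w:=\log\big(1+\bar\alpha/((1-\bar\alpha)p)\big)$.

Given a source $\mu$ and a target $\nu$, the static SB $\pi^{\rm SB}$ minimizes $\mathbb E_\pi c+I(\pi)$ over couplings, where $I(\pi)$ is the mutual information of the pair. It has the form $f(x)g(y)P_1(x,y)$ (Léonard, 2014).

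### 3.3 Iterative Markovian Fitting

Let $A$ denote the reference jump rates. The reference process pinned to end at $y$ has rates
$$A_t^y(x,x')=A(x,x')\frac{P_{1-t}(x',y)}{P_{1-t}(x,y)}.$$

**Definition 3.1 (One Round).** Given a coupling $\pi$, draw $(X_0,Y)\sim\pi$ and run the pinned process to $X_1=Y$. Call its law $\Lambda$. The *Markov projection* $M$ starts from $\mu$ and has rates
$$\bar A_t(x,x')=\mathbb E_\Lambda[A_t^Y(x,x')\mid X_t=x].$$
The next coupling is the law of $(X_0,X_1)$ under $M$. The iterates from $\pi_0=\mu\otimes\nu$ are denoted by $\pi_1,\pi_2,\dots$

The one-time marginals of $M$ and $\Lambda$ solve the same forward equation, so they agree. Consequently, for every $F\ge0$,
$$\mathbb E_M\sum_{\text{jumps}}F(t,X_{t-},X_t)=\mathbb E_\Lambda\sum_{\text{jumps}}F(t,X_{t-},X_t).\tag{2}$$
In particular, $M$ has finitely many jumps and ends with law $\nu$.

We also consider the noiseless limit $\bar\alpha=1$, with $\lambda=0$. There a pinned coordinate that differs from $y_i$ jumps to $y_i$ at rate $1/(1-t)$. The first round is then discrete flow matching.

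## 4 Methods

### 4.1 Measuring the progress of a coupling

**Definition 4.1 (Savings).** For a coupling $\pi$ of $\mu$ and $\nu$, set
$$S(\pi)=\mathbb E_{\mu\otimes\nu}c-\mathbb E_\pi c,\qquad S^*(\mu,\nu)=\max_\pi S(\pi).$$

This is the advantage over a random assignment, in the sense of Håstad and Venkatesh (2004). It does not change when a function of one endpoint is added to the cost. A bounded ratio of total edit counts is impossible: when $\mu=\nu$ is the prior, optimal transport makes no edits, whereas $\pi_1$ does.

### 4.2 Source distributions

Write $[x]$ for the one-hot encoding of $x$.

**Definition 4.2.** A law is *$\delta$-noisy* if it is a mixture of product measures whose one-coordinate masses are all at least $\delta$. For $\sigma\ge1$, the law of $Z$ is *$\sigma$-concentrated* if
$$\log\mathbb E\exp\langle v,[Z]-\mathbb E[Z]\rangle\le\sigma^2|v|^2/2\quad\text{for all }v.$$

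The product prior is $p$-noisy, and it is $1$-concentrated by Hoeffding's lemma. Any data distribution becomes $\varepsilon p$-noisy if each coordinate is resampled from the prior with probability $\varepsilon$. If the data were $\sigma$-concentrated, the result is $\sqrt{\sigma^2+1}$-concentrated, by Hoeffding's lemma applied conditionally on the data.

### 4.3 Graph Permutation Matching

Suppose that the priors, $\mu$ and $\nu$ are invariant under relabeling the vertices, so that $\mu$ and $\nu$ describe unlabeled graphs. Then
$$\min_\pi\mathbb E_\pi c(X,Y)=\min_\pi\mathbb E_\pi\min_{\gamma\in S_n}c(X,\gamma Y).\tag{3}$$
The right side is clearly no larger than the left. For the converse, take any coupling, a minimizing permutation $\gamma^*$, and an independent uniform permutation $\gamma$. The pair $(\gamma X,\gamma\gamma^*Y)$ has marginals $\mu,\nu$ and cost $c(X,\gamma^*Y)$.

Thus $S^*$ includes the full benefit of exact graph matching. In contrast, $S(\pi_k)$ is evaluated with the vertex labels that the chain itself produces.

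## 5 Results and Discussions

Proofs are given in Appendix A.

### 5.1 A dimension-free guarantee

**Theorem 5.1 (Savings after One Round).** Let $0<\bar\alpha<1$. There is $c_{\bar\alpha}>0$, depending only on $\bar\alpha$ and bounded away from zero on $[1/2,1)$, with the following property. Let $\mu$ be $\delta$-noisy, let $\nu$ be arbitrary, and let $\mu'$ be any $\sigma$-concentrated law on $\mathcal X$. Then for all $k\ge1$,
$$S(\pi_k)\ \ge\ S(\pi_k)-I(\pi_k)\ \ge\ \kappa\,S^*(\mu',\nu),\qquad \kappa=\frac{c_{\bar\alpha}\,\delta}{\sigma w}.$$
In particular, if $\mu$ is itself $\sigma$-concentrated, then
$$S(\pi_k)\ge\kappa S^*(\mu,\nu),\qquad D_{\rm KL}(\pi_k\Vert\pi^{\rm SB})\le(1-\kappa)D_{\rm KL}(\pi_0\Vert\pi^{\rm SB}).$$

The target may be multimodal, may satisfy hard valence constraints, or may consist of a single unlabeled graph. The first statement is informative even when the source is poorly concentrated. Taking $\mu'$ to be the prior shows that any noisy source yields a dimension-free fraction of the optimal savings available from pure noise.

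### 5.2 The sharp fraction for Erdős–Rényi priors

Now let $\mathcal X=\{0,1\}^d$, and identify a state with its edge set. Let every $m_i$ be Bernoulli$(p)$, and let $\mu$ be their product. For $d=\binom n2$, this is $G(n,p)$. Define
$$\Delta(\pi)=\mathbb E_\pi|X\cap Y|-p\,\mathbb E|Y|,\qquad \Delta^*=\max_\pi\Delta(\pi),\qquad r_p=\sqrt{p\log(1/p)}.$$
The number of edge edits saved is $2\Delta$. For $\bar\alpha<1$, $S$ is also a fixed multiple of $\Delta$.

**Theorem 5.2 (Sharp Dependence on Sparsity).** There are universal constants $c_1,C_1>0$ such that the following hold for all $0<p\le1/2$ and $1/2\le\bar\alpha\le1$.

**(a)** For every $d$ and every $\nu$, we have $\Delta(\pi_1)\ge c_1r_p\Delta^*$.

**(b)** For all $n$ large enough in terms of $p$, there is a relabeling-invariant law $\nu$ on $n$-vertex graphs with $\Delta^*>0$ and $\Delta(\pi_1)\le C_1r_p\Delta^*$.

**(c)** If $p=1/2$ and $\bar\alpha=1$, then $\Delta(\pi_1)\ge\Delta^*/8$ for every $d$ and every $\nu$.

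At $\bar\alpha=1$, the lower bounds persist in all later rounds. Indeed, the number of jumps equals the Hamming distance between the endpoints under $\Lambda$, and bounds it under $M$. By (2), $\Delta(\pi_k)$ is therefore nondecreasing.

Taking $\nu$ uniform on the labeled copies of one graph and arguing as in (3) gives the following.

**Corollary 5.3 (Matching without a Matching Step).** In the setting of Theorem 5.2, fix any $n$-vertex graph $H$. The first Markov projection maps $X_0\sim G(n,p)$ to a labeled copy $X_1$ of $H$ with
$$\mathbb E|X_0\cap X_1|-p|H|\ \ge\ c_1r_p\Big(\mathbb E\max_{\gamma\in S_n}|X_0\cap\gamma H|-p|H|\Big).$$

The example behind (b) explains the loss for sparse priors. A small dense component of the target encodes a large sparse one. Against sparse noise, the dense component reveals the whole isomorphism class very early. The chain then commits to a target before it has used most of the edges available in its input.

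## 6 Discussion

For a product prior or a noisy concentrated source, one exact Markov projection obtains a fixed share of everything that optimal pairing and optimal vertex matching can save. The share does not shrink as the graphs grow. For Erdős–Rényi priors at signal level at least $1/2$, its worst-case order is $\sqrt{p\log(1/p)}$.

The results bound the number of projections, not the cost of learning one, so they give no polynomial-time matching algorithm. They do not cover noise-free molecular sources or iterations that insert a matching heuristic. The contraction in Theorem 5.1 is a single factor, and we do not claim that it repeats at every round. We have not optimized the constants or the dependence on $\delta$ and $\sigma$.

## A Propositions and Proofs

### A.1 Notations

Unless stated otherwise, $(X_t)$ has law $\Lambda$ with the independent coupling, and $Y=X_1$. For any $y\in\mathcal X$, let $K_t^y$ be the time-$t$ law of the process pinned at $y$ and started from $\mu$. We write $d_H$ for the Hamming distance, $x^{-i}$ for $x$ without coordinate $i$, and $x^{i\to b}$ for $x$ with that coordinate set to $b$. The symbol $\lesssim$ hides a universal constant.

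Substituting $P_t$ into the pinned rates gives, for $b\ne x_i$,
$$A^y_t(x,x^{i\to b})\ \begin{cases}=\lambda m_i(b)+\dfrac{\lambda}{e^{\lambda(1-t)}-1},&b=y_i,\\[2mm] \le\lambda m_i(b),&b\ne y_i.\end{cases}\tag{4}$$
The extra term in the first case is at least $\zeta:=\lambda/(e^\lambda-1)$. For $t\le1/2$, the total jump rate of a coordinate is at most $R:=\lambda+2$.

Set $\ell(a,b)=a\log(a/b)-a+b$. Consider two chains with the same initial law and bounded rates $B,B'$. We use the standard formula that their path-space KL divergence is
$$\int\mathbb E\sum_{x'\ne X_t}\ell\big(B_t(X_t,x'),B'_t(X_t,x')\big)\,dt,$$
with the expectation taken under the first chain (see Kim et al., 2025, Appendix B). We abbreviate the integrand as $\mathbb E\sum\ell(B_t,B'_t)$.

### A.2 Gain of the Markov projection

**Lemma A.1.** Let $\bar\alpha<1$. Let $\pi$ be any coupling, with bridge mixture $\Lambda$ and next iterate $\pi'$. Put $\mathcal E(t)=\mathbb E_\Lambda\sum\ell(A_t^Y,\bar A_t)$. For $0\le T<1$,
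$$S(\pi')-I(\pi')\ \ge\ S(\pi)+\int_0^T\mathcal E(t)\,dt-I_\Lambda(Y;X_T).$$
In particular, $T=0$ shows that $S(\pi_k)-I(\pi_k)$ is nondecreasing in $k$.

*Proof.* Since $\bar A_t$ is the conditional mean of $A_t^Y$,
$$\mathbb E\sum\ell(A_t^Y,A)=\mathbb E\sum\ell(\bar A_t,A)+\mathcal E(t).$$
Integrate over $[0,u]$ with $T<u<1$. We bound the three terms in turn.

The pinned law has density $P_{1-u}(X_u,Y)/P_1(X_0,Y)\le e^{c(X_0,Y)}$ with respect to the reference. Hence the left side integrates to at most $\mathbb E_\pi c$.

The first term on the right integrates to the KL divergence of $M$ from the reference on $[0,u]$. By data processing, this is at least the divergence between their laws of $(X_0,X_u)$. As $u\uparrow1$, the latter tends to $\mathbb E_{\pi'}c+I(\pi')-H(\nu)$.

Finally, $\int_T^u\mathcal E$ is the mean divergence of the path law given $(X_T,Y)$ from a law that depends only on $X_T$. It is therefore at least $I(Y;X_u\mid X_T)$, which tends to $H(Y\mid X_T)$.

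Combine these bounds and use $H(\nu)-H(Y\mid X_T)=I(Y;X_T)$. ∎

### A.3 Chaining along noisy observations

Let $(Z,Y)$ be any coupling of some law $\mu'$ with $\nu$. Fix $T$, put $T_k=2^{-k}T$, and choose times $t_k\le\min(T_k,T)$. Given $(Z,Y)$, draw independent observations $O_k\sim K^Y_{t_k}$ and independent uniform random seeds $U_k$. Let $\mathcal G_k$ be generated by $(O_j,U_j)_{j\ge k}$, and put $J_k=I(Y;\mathcal G_k)$.

**Lemma A.2.** Assume that $D_{\rm KL}(K_t^y\Vert K_t^{y'})=O(t^2)$ as $t\to0$, for all $y,y'$. Let $\xi$ be a centered vector-valued function of $Z$, and set $\Psi(v)=\log\mathbb Ee^{\langle\xi,v\rangle}$.

1. $J_k\to0$, and $J_k-J_{k+1}\le\mathbb E\,D_{\rm KL}(K^Y_{t_k}\Vert K^{Y'}_{t_k})$ for every $\mathcal G_{k+1}$-measurable $Y'\in\mathcal X$.
2. For bounded $\mathcal G_k$-measurable $V$ and $\eta>0$,
$$\mathbb E\langle\xi,V\rangle\le\frac{J_k+\mathbb E\Psi(\eta V)}{\eta}.$$
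3. Let $W$ be a vector-valued function of $Y$, and put $W_k=\mathbb E[W\mid\mathcal G_k]$. Then
$$\mathbb E\langle\xi,W_j\rangle=\sum_{k\ge j}\mathbb E\langle\xi,W_k-W_{k+1}\rangle,\qquad \mathbb E|W_k-W_{k+1}|^2\le\mathbb E|W-W_{k+1}|^2.$$

*Proof.* Conditional independence gives $J_k\le\sum_{j\ge k}I(Y;O_j)=O(T_k^2)$. Also $J_k-J_{k+1}=I(Y;O_k\mid\mathcal G_{k+1})$. This is the smallest mean divergence of $K^Y_{t_k}$ from a $\mathcal G_{k+1}$-measurable law, which proves 1.

For 2, apply the Donsker–Varadhan inequality to the law of $Z$ given $\mathcal G_k$, and use $I(Z;\mathcal G_k)\le J_k$.

For 3, Pinsker's inequality gives $W_k\to\mathbb EW$ in $L^1$. The sum telescopes because $\xi$ is centered. The last inequality follows from orthogonality of conditional expectations. ∎

### A.4 Proof of Theorem 5.1

Let $Y'$ be a conditionally independent copy of $Y$ given $X_t$. Define
$$D(t)=\mathbb E\,d_H(Y,Y')=\mathbb E\big|[Y]-\mathbb E([Y]\mid X_t)\big|^2,$$
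$$c_0=\frac{\zeta^2}{4R},\qquad L=\frac{32R^2}{\delta},\qquad T=\frac{c_0}{16L}\le\frac1{2R},\qquad \mathcal A=\int_0^TD(t)\,dt.$$
We compare both the achieved and the optimal savings with $\mathcal A$.

**Step 1: uncertainty makes the pinned rates fluctuate.** If $y_i\ne y_i'$, at least one of these symbols differs from $x_i$. By (4), the rates of jumping to that symbol under $y$ and $y'$ differ by at least $\zeta$. Hence
$$\sum_{b\ne x_i}\operatorname{Var}\big(A^Y_t(x,x^{i\to b})\mid X_t=x\big)\ge\frac{\zeta^2}2\,\mathbb P(Y_i\ne Y'_i\mid X_t=x).$$
For $a,b\in(0,R]$ we have $\ell(a,b)\ge(a-b)^2/(2R)$. Therefore $\mathcal E(t)\ge c_0D(t)$ for $t\le T$.

**Step 2: the current state reveals the target slowly.** Condition on one product component of $\mu$. The pinned coordinates are then independent, and the law of coordinate $i$ depends on $y$ only through $y_i$.

By time $t\le T$, a coordinate has moved with probability at most $Rt\le1/2$. Its masses are thus at least $\delta/2$, and its laws for two values of $y_i$ are within $4Rt$ in $\ell^1$. Bounding KL by $\chi^2$, summing over coordinates, and using joint convexity over the mixture gives
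$$D_{\rm KL}(K_t^y\Vert K_t^{y'})\le Lt^2d_H(y,y').$$

For $k\ge0$, choose $t_k\in[T_k/2,T_k]$ such that $D_k:=D(t_k)$ is at most the average of $D$ on that interval. Then $\sum_{k\ge0}T_kD_k\le2\mathcal A$. Set $t_{-1}=T$.

In Lemma A.2(1), take $Y'$ to be a posterior sample based on $O_{k+1}$. Summing the increments gives $J_k\le4L\sum_{j>k}T_j^2D_j$. Consequently,
$$I(Y;X_T)\le J_{-1}\le8LT\mathcal A,\qquad \sum_{k\ge0}\frac{J_k}{T_k}\le8L\mathcal A.\tag{5}$$
Since $8LT=c_0/2$, Lemma A.1 and Step 1 give
$$S(\pi_k)-I(\pi_k)\ge c_0\mathcal A/2\qquad(k\ge1).\tag{6}$$

**Step 3: no coupling saves much more.** Let $(Z,Y)$ attain $S^*(\mu',\nu)$. Put $\xi=[Z]-\mathbb E[Z]$, and let $W$ have entries $w_i(b)\mathbf 1\{Y_i=b\}/w$. By (1), $S^*(\mu',\nu)=w\,\mathbb E\langle\xi,W\rangle$.

The entries of $\xi$ lie in $[-1,1]$, and the mean absolute deviation of an indicator is twice its variance. Thus
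$$\mathbb E\langle\xi,W-W_0\rangle\le2D_0\le4\mathcal A/T.$$
Next, $\mathbb E|W-W_k|^2\le D_k$. Lemma A.2 with $\eta=T_k/\sigma$, followed by (5), gives
$$\mathbb E\langle\xi,W_0\rangle\le\sigma\sum_{k\ge0}\Big(\frac{J_k}{T_k}+\frac{T_kD_{k+1}}2\Big)\le\sigma(8L+2)\mathcal A.$$
Hence $S^*(\mu',\nu)\le w\sigma(4/T+8L+2)\mathcal A$. Together with (6), this proves the first claim. The constant depends on $\bar\alpha$ only through $R$ and $\zeta$. For $\bar\alpha\ge1/2$, these satisfy $R\le3$ and $\zeta\ge\log2$.

Finally, put $\Phi=S-I$. The product form of $\pi^{\rm SB}$ gives $D_{\rm KL}(\pi\Vert\pi^{\rm SB})=\Phi(\pi^{\rm SB})-\Phi(\pi)$ for every coupling $\pi$. The KL claim follows from $\Phi(\pi_0)=0$ and $\Phi(\pi^{\rm SB})\le S^*(\mu,\nu)$. ∎

### A.5 The projected chain as an estimator

From now on we work in the setting of Theorem 5.2. Given $Y$, the coordinates are independent chains. Conditionally on $Y_i=b$, let $q_b(t)$ be the probability that edge $i$ is present. Let $f_b(t)$ and $g_b(t)$ be its expected numbers of creations and deletions per unit time, so that $q_b'=f_b-g_b$. We claim that
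$$\begin{aligned}f_0&\le\lambda(1-p)q_0,& f_1&=\lambda(1-p)q_1+\varphi\quad\text{with }\varphi\ge1/5,\\ g_0&\ge\lambda p(1-q_0),& g_1&\le\lambda p(1-q_1).\end{aligned}\tag{7}$$

At $\lambda=0$, this holds because $f_1=1-p$, $g_0=p$ and $f_0=g_1=0$. For $\lambda>0$, use one-coordinate kernels and put $h_b(x)=\sum_zP_t(x,z)/P_1(z,b)$. By reversibility, state $x$ has mass $m(x)h_b(x)P_{1-t}(x,b)$. Multiplying by the pinned rates gives
$$\frac{f_b}{q_b}=\lambda(1-p)\frac{h_b(0)}{h_b(1)},\qquad \frac{g_b}{1-q_b}=\lambda p\frac{h_b(1)}{h_b(0)}.$$
Moreover,
$$h_b(1-b)-h_b(b)=\frac{e^{-\lambda t}\bar\alpha}{P_1(0,b)P_1(1,b)}>0.$$
This proves the bounds on $f_0$, $g_0$ and $g_1$. It also gives
$$\varphi=(1-p)\,\zeta\,\frac{e^{-\lambda t}P_{1-t}(1,1)}{P_1(1,1)}\ge\frac12\cdot\log2\cdot\frac{2\bar\alpha}{1+\bar\alpha}>\frac15.$$

From (7), $q_0'\le\lambda(q_0-p)$ and $q_1'\ge\lambda(q_1-p)+1/5$. Thus on $[0,1]$,
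$$q_0\le p,\qquad q_1\ge p+t/5.\tag{8}$$
For $t\le1/2$, all rates are at most $3$. Hence $q_0\ge pe^{-3t}\ge p/5$, $q_1\le p+3t$, $1-q_1\ge1/10$ and $q_1-q_0\le5t$. The $\chi^2$ bound for Bernoulli laws now gives
$$D_{\rm KL}(q_1\Vert q_0)\lesssim\frac{t^2}p,\qquad D_{\rm KL}(q_0\Vert q_1)\lesssim\frac{t^2}{p+t}\qquad(t\le1/2).\tag{9}$$

The next lemma shows that a chain which saves few edits must be a good estimator of the target. Define
$$u_i(t,x)=M(X_{1,i}=1\mid X_t=x).$$
Given $X_t$, form a random set $\hat Y_t$ by including $i$ with probability $u_i(t,X_t^{i\to1})$. Write
$$\epsilon^-(t)=\mathbb E|Y\setminus\hat Y_t|,\qquad \epsilon^+(t)=\mathbb E|\hat Y_t\setminus Y|,\qquad s=\Delta(\pi_1).$$

**Lemma A.3.** We have $\int_0^1\epsilon^-(t)\,dt\le10s$. For $t\le1/2$, we also have
$$\epsilon^+(t)\lesssim\frac{s+(p+t)\epsilon^-(t)}p.$$

*Proof.* Fix $i$, and let $\epsilon_i^\pm$ be its contributions to $\epsilon^\pm$. Abbreviate $u=u_i(t,X_t)$ and $\theta=\Lambda(Y_i=1\mid X_t)$. Set
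$$G(t)=M(X_{t,i}=X_{1,i}=1)-\Lambda(X_{t,i}=X_{1,i}=1).$$
Then $G(1)=0$, and the values $G(0)$ sum over $i$ to $s$. The one-time marginals of $M$ and $\Lambda$ agree, so $\mathbb Eu=\mathbb E\theta$ and
$$G=\mathbb E[(u-\theta)\mathbf 1\{X_{t,i}=1\}]=-\mathbb E[(u-\theta)\mathbf 1\{X_{t,i}=0\}].\tag{10}$$
Write $u-\theta=u(1-\theta)-\theta(1-u)$. The estimate of edge $i$ uses only $X_t^{-i}$, which is independent of $X_{t,i}$ given $Y_i$. Hence
$$G=q_0\epsilon_i^+-q_1\epsilon_i^-.\tag{11}$$

Put $F_b=f_b/q_b$ and $H_b=g_b/(1-q_b)$. Consider the flux entering a state through coordinate $i$, divided by the mass of that state. It equals $\theta F_1+(1-\theta)F_0$ if the edge is present, and $\theta H_1+(1-\theta)H_0$ otherwise. By (2), these expressions also hold for $M$. The Markov property therefore gives
$$\begin{aligned}G'={}&\mathbb E\big[\big(u(\theta F_1+(1-\theta)F_0)-\theta F_1\big)\mathbf 1\{X_{t,i}=1\}\big]\\&-\mathbb E\big[\big(u(\theta H_1+(1-\theta)H_0)-\theta H_1\big)\mathbf 1\{X_{t,i}=0\}\big].\end{aligned}\tag{12}$$

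By (7), the first bracketed factor is at most $\lambda(1-p)(u-\theta)-\theta(1-u)\varphi/q_1$. The second is at least $\lambda p(u-\theta)$. With (10), this yields
$$G'\le\lambda G-\varphi\epsilon_i^-,\qquad\text{so}\qquad(e^{-\lambda t}G)'\le-\epsilon_i^-/10.$$
It follows that $\int_0^1\epsilon_i^-\le10G(0)$ and $0\le G(t)\le2G(0)$. Insert the latter into (11), use $q_0\ge p/5$ and $q_1\le p+3t$, and sum over $i$. ∎

### A.6 Proof of Theorem 5.2(a)

Let $T=2^Kp$, where $K\ge0$ is the largest integer with $2^Kp\le\max(p,r_p/2)$. Then
$$r_p/4\le T\le\min(r_p,1/2),\qquad T_K=p,\qquad \log(1/p)\lesssim1+\log(T/p).$$
For $k\ge0$, choose $t_k\in[T_k/2,T_k]$ where $\epsilon^-$ is at most its average on that interval. Write $\epsilon_k^\pm=\epsilon^\pm(t_k)$. Lemma A.3 gives
$$\sum_{k\ge0}T_k\epsilon_k^-\le20s,\qquad \epsilon_k^+\lesssim\frac{s+(p+T_k)\epsilon_k^-}p.\tag{13}$$

Let $(Z,Y)$ attain $\Delta^*$, and use the construction of Section A.3. Let $\hat Y_k$ be the estimator of Lemma A.3 applied to $O_k$ with seed $U_k$. Taking $Y'=\hat Y_{k+1}$ in Lemma A.2(1), and using (9) and (13), we obtain
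$$J_k-J_{k+1}\lesssim\frac{T_k^2}p\epsilon_{k+1}^-+\frac{T_k^2}{p+T_k}\epsilon_{k+1}^+\lesssim\frac{T_k^2}p\Big(\epsilon_{k+1}^-+\frac s{p+T_k}\Big).$$
Summation gives
$$J_0\lesssim\frac{Ts}p,\qquad \sum_{k\ge K}\frac{J_k}{T_k}\le2\sum_{k\ge K}\frac{J_k-J_{k+1}}{T_k}\lesssim\frac sp.\tag{14}$$

Take $\xi=Z-p\mathbf 1$ and $W=Y$, viewed as a vector in $\{0,1\}^d$. For $v\in[-1,1]^d$ and $\eta>0$,
$$\Psi(\eta v)\le p\sum_i(e^{\eta v_i}-1-\eta v_i)\le p(e^\eta-1-\eta)|v|^2.$$
For $k\ge K$, (13) also gives $\mathbb E|Y-W_k|^2\le\epsilon_k^-+\epsilon_k^+\lesssim\epsilon_k^-+s/p$. Now split
$$\Delta^*=\mathbb E\langle\xi,W_K\rangle+\mathbb E\langle\xi,\hat Y_0-W_K\rangle+\mathbb E\langle\xi,Y-\hat Y_0\rangle.$$

For the first term, apply Lemma A.2 to each increment with $\eta=T_k/p\le1$. By (13) and (14),
$$\mathbb E\langle\xi,W_K\rangle\lesssim\sum_{k\ge K}\Big(\frac{pJ_k}{T_k}+T_k\big(\epsilon^-_{k+1}+s/p\big)\Big)\lesssim s.$$

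For the second term, (13) gives $\epsilon_0^-\lesssim s/T$, $\epsilon_0^+\lesssim s/p$ and $\epsilon_K^-\lesssim s/p$. Hence $\mathbb E|\hat Y_0-W_K|^2\lesssim s/p$. Taking $\eta=1+\log(T/p)$ in Lemma A.2(2) gives
$$\mathbb E\langle\xi,\hat Y_0-W_K\rangle\lesssim\frac{Ts}{p\log(1/p)}.$$

In the third term, a missed edge contributes at most $1$ and a spurious edge at most $p$. The term is therefore at most $\epsilon_0^-+p\epsilon_0^+\lesssim s/T$.

Altogether,
$$\Delta^*\lesssim s\Big(1+\frac T{p\log(1/p)}+\frac1T\Big)\lesssim\frac s{r_p}.\qquad∎$$

### A.7 Proof of Theorem 5.2(b)

We may assume that $p$ is below a small universal constant. Otherwise, take $\nu=\mu$ and enlarge $C_1$. Write $r=r_p$ and $N=\binom n2$. Limits are taken as $n\to\infty$ with $p$ fixed.

**The target.** Split the vertices into $V_1$ and $V_2$, with $|V_1|=\lceil\sqrt r\,n\rceil$. Then $V_1$ spans $N_1=(r+o(1))N$ pairs. Let $\mathcal B$ be the set of graphs on $V_2$ with at most $2pN$ edges. It satisfies
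$$|\mathcal B|\le\big(e/(2p)\big)^{2pN}\le e^{4r^2N}.$$
For each $B\in\mathcal B$, draw an independent uniform graph $C_B$ on $V_1$, and put $H_B=C_B\cup B$. We claim that with probability tending to one,
$$|H_B|\le0.7N_1,\qquad |H_B\setminus\gamma H_{B'}|\ge0.1N_1>2pN\quad\text{for all }B\ne B',\ \gamma\in S_n.\tag{15}$$

Indeed, each $C_B$ has at most $0.6N_1$ edges, except with probability $e^{-\Omega(N_1)}$. Given such a $C_{B'}$, at least $0.3N_1$ pairs in $V_1$ lie outside $\gamma H_{B'}$. The independent graph $C_B$ contains at least $0.1N_1$ of them, except with probability $e^{-\Omega(N_1)}$. These exponents have universal constants, so for small $r$ they absorb the union bound over $|\mathcal B|^2n!$ choices.

Fix graphs satisfying (15). For $Z\sim G(n,p)$, let $B(Z)=Z[V_2]$ if this graph belongs to $\mathcal B$, and let $B(Z)$ be empty otherwise. Define $\nu$ as the law of $\gamma H_{B(Z)}$, with $\gamma$ uniform and independent of $Z$.

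The coupling $(\gamma Z,\gamma H_{B(Z)})$ has expected overlap at least $\mathbb E|B(Z)|\ge pN/2$. The independent overlap is at most $pN_1$. Hence $\Delta^*\ge pN/4$.

**The chain commits early.** Call $B$ *compatible* with $x$ if $|x\setminus\gamma H_B|\le2pN$ for some $\gamma$. Let $\psi(x)$ be the compatible graph when there is exactly one, and the empty graph otherwise. By (15), $\psi(\gamma H_B)=B$.

Put $t_*=2000r\le1/2$. Condition on $Y$, a copy of $H_B$, and fix $t\ge t_*$. By (8), $|X_t\setminus Y|$ is dominated by a Binomial$(N,p)$ variable. It is thus at most $2pN-1$, except with probability $e^{-\Omega(pN)}$.

For $B'\ne B$ and any $\gamma$, (8) and (15) show that $|X_t\setminus\gamma H_{B'}|$ dominates a binomial variable with mean at least
$$t_*N_1/50=(40+o(1))r^2N.$$
By Chernoff's bound, it exceeds $2pN+1$, except with probability $e^{-(5+o(1))r^2N}$. Take a union bound over $B'$ and $\gamma$. Outside an event of probability $e^{-\Omega(pN)}$, the decoder $\psi$ returns $B$ at $X_t$ and at all its Hamming neighbors.

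Whether flipping coordinate $i$ changes $\psi$ depends only on the other coordinates. Given $Y$, these are independent of coordinate $i$. Also $\int_0^1(f_b+g_b)\,dt\le2$, since $f_0,g_1\le p$ by (7) and (8). The expected number of jumps after $t_*$ that change $\psi$ is therefore at most $2Ne^{-\Omega(pN)}$ under $\Lambda$.

By (2), the same bound holds under $M$. Thus with $M$-probability $1-o(1)$, the graph $X_1$ is a copy of $H_{\psi(X_{t_*})}$.

**Few input edges survive.** On that event,
$$|X_0\cap X_1|\le\max_\gamma\big|X_0[\gamma V_1]\big|+\max_\gamma|X_{t_*}\cap\gamma\psi(X_{t_*})|+\#\{\text{deletions in }[0,t_*]\}.$$
Each term on the right has the same expectation under $M$ and $\Lambda$, so we estimate them under $\Lambda$, conditionally on $Y$. There $\psi(X_{t_*})=B$ with probability $1-o(1)$.

By Hoeffding's inequality, maximizing over $n!$ permutations adds only $O(\sqrt{N\log n!})=o(N)$ to the largest mean. The first two expectations are thus at most $pN_1+o(N)$ and $2pN(p+3t_*)+o(N)$. The third is at most $3pt_*N$, because $g_0\le3p$ and $g_1\le p$ on $[0,1/2]$. Consequently,
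$$\Delta(\pi_1)\le\mathbb E_M|X_0\cap X_1|\lesssim rpN\lesssim r\Delta^*.\qquad∎$$

### A.8 Proof of Theorem 5.2(c)

Encode edges by $\pm1$, so that $4\Delta(\pi)=\mathbb E_\pi\langle X,Y\rangle$. Now $X_t$ is obtained from $Y$ by multiplying its coordinates by independent signs of mean $t$. Define
$$v_i=\mathbb E[Y_i\mid X_t^{-i}],\qquad a(t)=\sum_i\mathbb E(1-|v_i|).$$
The $i$th summand is twice the least error probability for estimating $Y_i$ from $X_t^{-i}$. The function $a$ is nonincreasing, since an earlier observation can be simulated from a later one by further sign flips.

**Achieved savings.** Let $\tilde\epsilon_i^\pm$ be the errors of the estimator that uses $u_i$ with edge $i$ set to absent. Here $q_1=1-q_0=(1+t)/2$. Equations (10)–(12) give
$$G=q_0\epsilon_i^+-q_1\epsilon_i^-=q_0\tilde\epsilon_i^--q_1\tilde\epsilon_i^+,\qquad G'=-\tfrac12(\epsilon_i^-+\tilde\epsilon_i^+).$$
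Therefore
$$4(G-G')=(1-t)(\epsilon_i^++\epsilon_i^-+\tilde\epsilon_i^++\tilde\epsilon_i^-)\ge(1-t)\,\mathbb E(1-|v_i|).$$
Let $T=3/5$, and let $\bar a$ be the average of $a$ on $[0,T]$. Integrate against $e^{-t}$, sum over $i$, and apply Chebyshev's integral inequality:
$$4\Delta(\pi_1)\ge\int_0^Te^{-t}(1-t)a(t)\,dt\ge Te^{-T}\bar a.\tag{16}$$

**Optimal savings.** Let $(Z,Y)$ be optimal. Construct observations $O_t\sim K_t^Y$ by successive sign flips of $O_1=Y$ as $t$ decreases, independently of $Z$ given $Y$. Then $W_t=\mathbb E[Y\mid O_t]$ is a martingale. The functions
$$C(t)=\mathbb E\langle Z,W_t\rangle,\qquad E(t)=\mathbb E|Y-W_t|^2,\qquad J(t)=I(Y;O_t)$$
are smooth on $[0,T]$, and $E\le\sum_i\mathbb E(1-v_i^2)\le2a$.

Differentiating the noise level one coordinate at a time, with the chain rule for mutual information, gives
$$J'(t)=\sum_i\mathbb E\big[\operatorname{artanh}t-v_i\operatorname{artanh}(tv_i)\big]\le\frac{2t\,a(t)}{1-t^2}.$$
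The inequality holds because $v\mapsto v\operatorname{artanh}(tv)$ is even and has derivative at most $2t/(1-t^2)$ on $[0,1]$.

Put $\eta(t)=2t/T$. For a partition of $[0,\tau]$, apply the Donsker–Varadhan bound of Lemma A.2(2) to $\sum_j\eta(t_j)(W_{t_{j+1}}-W_{t_j})$. Here $\Psi(v)\le|v|^2/2$, the increments are orthogonal, and the observations carry information $J(\tau)$. Refining the partition yields
$$\int_0^\tau\big(\eta C'+\tfrac12\eta^2E'-J'\big)\,dt\le0\qquad(\tau\le T).$$
The integrand is $O(t)$, and $1/\eta$ is positive and decreasing. Integration by parts therefore shows that the inequality persists after dividing the integrand by $\eta$.

Also $C(0)=0$ and $\mathbb E\langle Z,Y-W_T\rangle\le\mathbb E\Vert Y-W_T\Vert_1=E(T)$. Hence
$$\begin{aligned}4\Delta^*&\le E(T)+\int_0^T\Big(\frac{J'}\eta-\frac{\eta E'}2\Big)dt=\int_0^T\Big(\frac{TJ'}{2t}+\frac ET\Big)dt\\&\le\int_0^Ta(t)\Big(\frac T{1-t^2}+\frac2T\Big)dt\le(2+T\operatorname{artanh}T)\,\bar a.\end{aligned}$$
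The last step is Chebyshev's inequality for oppositely ordered functions. Comparing with (16) completes the proof, since
$$\frac{Te^{-T}}{2+T\operatorname{artanh}T}=\frac{0.6\,e^{-0.6}}{2+0.6\log2}>\frac18.\qquad∎$$
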